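# Random-Order Policy Iteration: Exponential Time Above Discount One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous policy iteration updates a value estimate and a policy one state at a time. It is the basic model of interleaved evaluation and improvement in reinforcement learning. Williams and Baird showed in 1993 that an adversarial order of updates can make it cycle, whereas a random order makes it converge with probability one. Their argument gives no useful bound on the time required. We show that this time can be exponential. For every fixed discount $\gamma>1/2$ and every fixed proportion of improvement steps, there are MDPs with $S$ states and a bounded number of actions on which, with high probability, each of the first $e^{\Omega(S)}$ policies has the largest possible loss. This happens from the standard optimistic value initialization, which in our MDPs is already the optimal value function. The threshold is sharp: for $\gamma<1/2$, any fixed accuracy is reached in $O(S\log S)$ updates. The construction exploits the algorithm's stored action, which resembles the best-so-far action on which doubly-asynchronous value iteration is based.

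## 1 Introduction

Many methods for planning and reinforcement learning keep both a value estimate $v$ and a policy $\pi$, and adjust each a little at a time (Sutton and Barto, 2018). The simplest is asynchronous policy iteration (Williams and Baird, 1993; Bertsekas and Tsitsiklis, 1996). At a chosen state $s$, it either *evaluates* the stored action,

$$v(s)\leftarrow r(s,\pi(s))+\gamma\sum_{s'}P(s'|s,\pi(s))\,v(s'), \tag{1}$$

or *improves* it,

$$\pi(s)\leftarrow \arg\max_a\Big\{r(s,a)+\gamma\sum_{s'}P(s'|s,a)\,v(s')\Big\}. \tag{2}$$

Update (1) examines only one action, so it is much cheaper than (2) when there are many actions.

The order of the updates matters. Williams and Baird (1993) constructed schedules that apply both updates to every state infinitely often and still cycle. They also proved that random schedules converge with probability one, and randomization remains a standard remedy (Bertsekas, 2018, Section 2.5.3). The proof waits for a long favourable sequence of updates to occur by chance. It leaves open whether random order gives convergence in polynomial time.

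Other remedies change the updates (Singh and Gullapalli, 1993; Bertsekas and Yu, 2012) or restrict the initialization. Tian, Young and Sutton (2022) obtained a rate under such a restriction for doubly-asynchronous value iteration (DAVI). DAVI compares a sampled set of actions with a stored best-so-far action. From a pessimistic start its values only increase, so the stored action preserves earlier progress and every random sweep contracts the error. From other starting points, they prove convergence with probability one but give no rate.

We answer the question for unmodified asynchronous policy iteration with uniformly sampled states. For every $\gamma>1/2$ and every probability $p\in(0,1)$ of choosing update (2), we construct MDPs with rewards in $[0,1]$ such that

$$\mathbb P\Big(\|v^*-v_{\pi_n}\|_\infty=\tfrac1{1-\gamma}\ \text{ for all } n\le e^{cS}\Big)\ \ge\ 1-e^{-cS}, \tag{3}$$

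where $c>0$ depends only on $\gamma$ and $p$. For $\gamma<1/2$, or from a pessimistic start, $O(S\log S)$ updates suffice for any fixed accuracy. To our knowledge, (3) is the first superpolynomial lower bound for this algorithm under random order.

The stored action in (1) resembles the best-so-far action of DAVI. Without monotonicity, a stored action can be one that looked best only because the values behind it were out of date. Random timing occasionally makes the resulting error very large. We arrange for the greedy step to select these rare errors, and we use random sweeps to restore the conditions that produce them.

Known exponential and subexponential lower bounds for policy iteration concern exact evaluation and exact optimality (Fearnley, 2010; Friedmann et al., 2011; Zhong and Ye, 2026). For a fixed discount, Howard's method is strongly polynomial (Ye, 2011). Our bound holds at a fixed discount and a fixed accuracy. Chen (2026) gives counterexamples for Monte Carlo optimistic policy iteration with random starting states. That algorithm uses step sizes and sampled returns, and those examples rely on nonuniform sampling.

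## 2 Background

A discounted Markov decision process (MDP) has $S$ states, finitely many actions at each state, rewards $r(s,a)\in[0,1]$, transition probabilities $P(s'|s,a)$, and a discount $\gamma\in(0,1)$. Write

$$L^v(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)v(s'),$$

and let $T_\pi v(s)=L^v(s,\pi(s))$ and $Tv(s)=\max_aL^v(s,a)$. Both operators are monotone $\gamma$-contractions in the maximum norm $\|\cdot\|$. Their fixed points are the policy value $v_\pi$ and the optimal value $v^*$ (Puterman, 1994).

We use the inequality of Hoeffding (1963): a sum of $n$ independent variables with values in $[0,b]$ differs from its mean by at least $t$ with probability at most $2\exp(-2t^2/(nb^2))$.

## 3 Running policy iteration in random order

> **Algorithm 1: Random-order policy iteration**
>
> **Input:** $p\in(0,1)$, values $v_0\in[0,\frac1{1-\gamma}]^S$, and a policy $\pi_0$.
>
> For $n=0,1,2,\dots$
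>
> 1. Draw a state $s$ uniformly at random.
> 2. With probability $p$, improve $s$ by (2). Otherwise evaluate $s$ by (1).
> 3. Call the result $(v_{n+1},\pi_{n+1})$.

In the *eager* variant, an improvement also applies (1) at the same state, using the new action. All our results hold for both variants. Ties may be broken by any rule that does not depend on future draws.

## 4 Fast convergence

We first record two cases in which random order works well. They show that the hypotheses of our lower bound are needed.

**Definition 1 (Epoch).** An *epoch* is a run of consecutive iterations in which every state is improved, and after that every state is evaluated.

**Theorem 1 (Fast convergence).** Let $l\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 completes $l$ successive epochs within

$$O\left(\frac{lS\ln(2Sl/\delta)}{p(1-p)}\right)$$

iterations. From then on, both $\|v^*-v_n\|$ and $\|v^*-v_{\pi_n}\|$ are at most

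- (a) $\gamma^l/(1-\gamma)$, if $v_0\le T_{\pi_0}v_0$ (for example, if $v_0=0$);
- (b) $4(\frac12+\gamma)^{l-1}/(1-2\gamma)$, if $\gamma<1/2$.

*Proof.* A block of $\lceil (S/p)\ln(2Sl/\delta)\rceil$ iterations leaves some state unimproved with probability at most $\delta/(2l)$. The same holds for evaluations with $1-p$ in place of $p$. A union bound over $2l$ alternating blocks gives the first claim.

(a) Suppose $v\le T_\pi v$. An evaluation raises one coordinate of $v$ to the corresponding coordinate of $T_\pi v$, and an improvement can only raise $T_\pi v$. So the inequality is preserved, and both $v$ and $T_\pi v$ are nondecreasing. It follows that $v\le v_\pi\le v^*$ at all times. If an epoch starts from $\bar v$, then $T_\pi v\ge T\bar v$ after its improvements, and $v\ge T\bar v$ after its evaluations. Each epoch therefore contracts the error by $\gamma$.

(b) Put $x=v^*-v$, $\Delta(s)=v^*(s)-L^{v^*}(s,\pi(s))\ge0$, $\lambda=1-2\gamma$ and $\theta=\frac12+\gamma$. Consider the condition

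$$-\lambda M\le x\le M,\qquad \Delta\le M/2. \tag{4}$$

It holds initially with $M=4/\lambda$. An evaluation sets

$$x(s)=\Delta(s)+\gamma\sum_{s'}P(s'|s,\pi(s))x(s')\in[-\lambda\theta M,\theta M].$$

After an improvement, comparison with an optimal action gives

$$\Delta(s)\le\gamma(\max x-\min x)\le\gamma(1+\lambda)M\le M/2.$$

Thus (4) is preserved. Once every state has been evaluated, and then every state improved, it holds with $\theta M$ in place of $M$. This happens $l-1$ times in $l$ epochs. Finally, (4) gives $\|x\|\le M$ and $\|v^*-v_\pi\|\le\|\Delta\|/(1-\gamma)\le M$. ∎

**Remark.** Part (a) is the argument of Tian et al. (2022) applied to Algorithm 1. The role of the discount $1/2$ for adversarial schedules goes back to Williams and Baird (1993). We claim no novelty for Theorem 1.

## 5 Slow convergence

We prove (3) in Theorem 2. We first define the MDP and state five lemmas, whose proofs are in Appendix A.

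### 5.1 The MDP

Fix $\gamma\in(1/2,1)$ and $p\in(0,1)$. A *constant* is a number that depends only on $\gamma$ and $p$.

Each action will have a cost $g(s,a)\in[0,G]$ and reward $1-g(s,a)/G$. Each state has a *default* action of cost zero, so $v^*\equiv1/(1-\gamma)$. We work with the error $x=G(v^*-v)$ and the look-ahead

$$g(s,a)+\gamma\sum_{s'}P(s'|s,a)x(s'). \tag{5}$$

An improvement minimizes (5), and an evaluation copies (5) for the stored action into $x(s)$. Starting from $x=0$, we always have $0\le x\le B$, where $B=G/(1-\gamma)$.

The MDP includes an absorbing state of cost zero, whose error stays zero. Unused transition probability goes to that state. We can therefore specify an action by a cost plus a linear form in $x$ whose coefficients are nonnegative and sum to at most $\gamma$. From now on, the name of a state also denotes its error.

**Definition 2 (Constants).** Let

$$\alpha=\tfrac14p(1-p)^2e^{-24},\qquad \Theta=160e^5/\alpha,\qquad \kappa=1/(8\Theta).$$

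Since $\gamma>1/2$, there is an integer $\nu$ with

$$\gamma^\nu\le\tfrac12,\qquad \Lambda:=\frac{1-\gamma^\nu}{2(1-\gamma)}>1.$$

Put $h_l=\Lambda^l/12$, and choose $k$ so that $G:=h_{k-1}/2\ge8\Theta^2/\alpha^2$. Set

$$H=h_k\ge G,\qquad \beta=1/(2B),\qquad \eta=1/\lceil8B\rceil.$$

Four more constants, $K,J,R$ and $\zeta$, are fixed in Section 5.2.

**Definition 3 (Ring MDP).** There are $R$ *stages*, indexed modulo $R$, and each stage has $N$ *units*. A unit consists of a *selector* state $z$ and $K$ *decoys*. A decoy consists of

- a *ladder* of states $c_1,\dots,c_k$;
- a *bait* state $b$;
- $J$ *sensors*, each with two relay states $y,f$ and a *switch* state $w$.

Let $o_i$ be the average error of the selectors in stage $i$. The *input* of stage $i$ is

$$u_i=\tfrac12o_i+\kappa o_{i-1}.$$

Within a decoy, $\bar w$ and $\bar f$ denote averages over its sensors. The actions in stage $i$ have the following look-aheads, where $c_0$ means $u_i$.

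| State | Default action | Other actions |
|---|---|---|
| $c_l$ | $\gamma c_{l-1}$ | *loop:* $h_{l-1}/2+\gamma c_l$ |
| $y$ | $u_i/2$ | none |
| $f$ | $c_k/2$ | none |
| $w$ | $\beta u_i$ | *safe:* $\beta$; *trap:* $\beta/2+\beta c_k/H+y/4$ |
| $b$ | $\bar f/2$ | none |
| $z$ | $\zeta u_i$ | *loop:* $G+\gamma z$; one action per decoy: $\zeta+b/4+\zeta\bar w$ |

Initially $x=0$. The selectors of stage $0$ use their loops, and all other states use their defaults.

When the input of a stage rises, a rare order of updates drives some ladders up to $H$. A high ladder keeps its switches away from their traps, so its decoy has small $\bar w$. If its bait is also out of date, that decoy looks best to the selector. Later evaluations carry the large error through the bait to the selector, which raises the input of the next stage. The baits then catch up, the selectors return to their defaults, and the stage recovers. The error travels around the ring like a pulse in an excitable medium (Greenberg and Hastings, 1978).

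### 5.2 Clocks and supporting lemmas

Give each state independent Poisson clocks for improvement and evaluation, with rates $p$ and $1-p$. A state *ticks* when either clock fires. The ticks after time $0$, taken in order, are the iterations of Algorithm 1. All trajectories are right-continuous.

We also run the clocks at negative times, with $x=0$ and all actions at their defaults. This configuration is unchanged by every update. At time $0$ we put the selectors of stage $0$ on their loops. The lemmas below concern time intervals in which the stage in question does not undergo this change.

**Definition 4 (Sweep).** Order the states of a unit as follows: the ladders from the bottom up, the relays, the switches, the baits, and the selector. The unit is *swept* in an interval if its ticks there contain a subsequence that improves and then evaluates each state, in this order.

**Definition 5 (Regular unit).** A *slot* is an interval $(j\eta,(j+1)\eta]$ with $j\in\mathbb Z$. Let $T_1$ be the constant chosen below. For an integer $\tau$, a unit is *$\tau$-regular* if the following hold.

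- **(R1)** It is swept in $(\tau-16-T_1,\tau-16]$.
- **(R2)** For each slot $I\subset(\tau-16,\tau+1]$, some decoy is *$I$-lucky*. This means that during $(\tau-16,\tau+16]$ its bait does not tick and its ladder ticks only in $I$. Those ticks are exactly one improvement followed by $\nu$ evaluations of $c_l$, for $l=1,\dots,k$ in turn.
- **(R3)** In each decoy and each such slot, at most $2\eta J$ switches tick.
- **(R4)** In each decoy, cut $(\tau,\tau+1]$ into pieces at the ticks of $c_k$. For every union $U$ of pieces with total length $|U|\ge1/2$, each of the following patterns occurs in at least $\alpha J$ sensors.
  - (i) In $(\tau-16,\tau+4]$, the only tick of $y$ is an evaluation in $(\tau+1,\tau+2]$. In $(\tau,\tau+4]$, the only ticks of $w$ are an improvement in $U$ and an evaluation in $(\tau+2,\tau+3]$.
  - (ii) In $(\tau,\tau+4]$, the only tick of $f$ is an evaluation in $U$.
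- **(R5)** The selector is improved in $(\tau+3,\tau+4]$.

Regularity depends only on the unit's own clocks, so different units are regular independently. We now fix the remaining constants, in the order listed.

1. A decoy is $I$-lucky with positive constant probability, independently of the other decoys. Choose $K$ so that (R2) fails with probability at most $p/12$.

2. Given the clocks of $c_k$, there are finitely many sets $U$. For each of them, a sensor has pattern (i) with probability $p(1-p)^2e^{-24}|U|\ge2\alpha$, and pattern (ii) with probability $(1-p)e^{-4}|U|\ge2\alpha$. A switch ticks in a given slot with probability less than $\eta$. By the law of large numbers and bounded convergence, we can choose $J$ so that (R3) and (R4) both hold with probability at least $1-p/12$.

3. Choose an integer $T_1\ge3$ so that a unit fails to be swept in time $T_1$ with probability at most $\min\{p/12,1/(16B)\}$.

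4. Choose
$$0<\zeta<\min\Big\{\frac{2^{-k-5}e^{-T_1}}{B},\ \frac{\gamma-1/2}{24}\Big\}. \tag{6}$$
In particular, $\zeta B\le1/8$ and $2\zeta<\min\{\beta,1/24\}$.

5. Choose an integer $T_2$ so that a unit fails to be swept in time $T_2$ with probability at most $\zeta/(2B)$.

6. Choose an integer $R\ge B(2T_1+T_2+16)$.

With these choices, every action in Definition 3 has cost at most $G$ and coefficients summing to at most $\gamma$. Only $N$ will grow.

We say that an event has *overwhelming probability* if it fails with probability at most $e^{-c_*N}$ for all large $N$, where $c_*>0$ is a constant. A unit is $\tau$-regular with probability at least $1-e^{-p}-p/4\ge p/4$. By Hoeffding's inequality, for each stage and each integer $\tau$, the following have overwhelming probability.

- **(E1)** At least $pN/8$ units are $\tau$-regular.
- **(E2)** At most $\zeta N/B$ units are not swept in $(\tau-T_2,\tau]$.

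**Definition 6 (Quiet stage).** A selector is *calm* if it uses its default and $z\le\zeta B$. A stage is *quiet* if at most $N/(8B)$ of its selectors are not calm. A quiet stage has $o_i\le1/4$.

**Lemma 1 (Persistence).** Let $t$ be a stopping time and $D>0$ a constant. With overwhelming probability, the following hold whenever $t<\infty$.

- (a) If $u_i(t)\ge1/2$, then $u_i\ge\frac12e^{-D}u_i(t)$ on $[t,t+D]$.
- (b) $u_i\le u_i(t)+2$ on $[t,t+1/B]$.

**Lemma 2 (Recovery).**

- (a) If stage $i$ is quiet at time $t$ and $o_{i-1}\le2\Theta$ on $[t,t')$, then stage $i$ is quiet and $u_i<1/2$ on $[t,t')$.
- (b) If $u_i<1/2$ on $[\tau-T_2,t']$ and (E2) holds for stage $i$ at $\tau$, then $o_i\le2\zeta$ on $[\tau,t']$.
- (c) If a unit of stage $i$ is swept in an interval on which $u_i\le2\zeta$, then at the end of that interval all its states use their defaults and have errors at most $2\zeta$.

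**Lemma 3 (Exhaustion).** Let $t$ be a stopping time. With overwhelming probability, if $t<\infty$ and $u_i(t)\ge\Theta$, then stage $i$ is quiet at time $t+T_1$.

**Lemma 4 (Selection).** Consider a $\tau$-regular unit of stage $i$. Suppose that, for some $\sigma\in[\tau-8,\tau]$,

$$
\begin{aligned}
&u_i\le2\zeta\ \text{ on }[\tau-16-T_1,\tau-16], &\qquad& u_i<\tfrac12\ \text{ on }[\tau-16,\sigma),\\
&u_i\ge\tfrac1{12}\ \text{ on }[\sigma,\sigma+1], && u_i\ge80/\alpha\ \text{ on }[\tau,\tau+4].
\end{aligned}\tag{7}
$$

Then:

- (a) some state $c_k$ of the unit uses its loop and has error at least $H$ throughout $[\sigma+1,\tau+16]$;
- (b) at time $\tau+4$, the selector uses a decoy with $\bar f\ge\alpha H/8$.

Lemma 4 is deterministic and holds for every input satisfying (7). It therefore applies even though the input depends on the unit's own clocks.

**Lemma 5 (Transmission).** Fix a stage $i$ and an integer $\tau$. With overwhelming probability, if at least $pN/8$ of its selectors use decoys with $\bar f\ge\alpha H/8$ at time $\tau+4$, then $o_i(\tau+6)\ge\alpha^2H$.

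### 5.3 The lower bound

**Theorem 2 (Exponential convergence time).** For every $\gamma\in(1/2,1)$ and $p\in(0,1)$, there are constants $c>0$, $A$ and $S_0$ with the following property. For every $S\ge S_0$, there are an MDP with $S$ states and at most $A$ actions per state, and a policy $\pi_0$, such that Algorithm 1 started from $\pi_0$ and $v_0\equiv1/(1-\gamma)$ satisfies

$$\|v^*-v_{\pi_n}\|=\frac1{1-\gamma}\quad\text{for all }0\le n\le e^{cS},$$

$$\|v^*-v_n\|\ge\frac1{2(1-\gamma)}\quad\text{for all }3S\le n\le e^{cS},$$

with probability at least $1-e^{-cS}$.

*Proof.* Take the ring MDP with the largest $N$ that fits in $S$ states, and fill the remainder with absorbing states of cost zero. Then $N$ is at least a constant multiple of $S$, and we may take $A=K+2$. Define stopping times

$$t_0=\inf\{t\ge0:u_0(t)\ge\Theta\}$$

and, for $i\ge1$,

$$t_i=\inf\{t\ge t_{i-1}:u_i(t)\ge\Theta\},\qquad \sigma_i=\inf\{t\ge t_{i-1}:u_i(t)\ge\tfrac12\}.$$

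Stage indices are reduced modulo $R$, but the indices of these times are not. Put $t_i=-\infty$ for $i<0$.

Let $M$ be an integer to be chosen. We work on the intersection of the following events:

- for $i\le M$, the conclusions of Lemma 1(a) for $u_i$ at $\sigma_i$ with $D=1$ (when $i\ge1$) and at $t_i$ with $D=5$, of Lemma 1(b) for $u_{i+1}$ at $t_i$, and of Lemma 3 for stage $i$ at $t_i$ (when $i\ge0$);
- (E1), (E2) and the conclusion of Lemma 5, for every stage and every integer $\tau\in[-16-T_1,7M+2]$;
- at least $\alpha^2N$ selectors of stage $0$ have an evaluation as their only tick in $(0,1]$;
- some selector of stage $0$ does not tick in $(0,2]$, and there are at most $3S$ ticks in total in $(0,2]$.

The third event has overwhelming probability because $(1-p)/e\ge2\alpha^2$. The fourth does by independence and the Poisson tail bound. There are $O(M)$ events, so the intersection fails with probability $O(Me^{-c_*N})$ for a constant $c_*>0$. Take $M=\lceil e^{c_*N/2}\rceil$.

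*Step 1: A stage stays quiet until the pulse returns.* We claim that for $-R<j\le M$ with $t_j<+\infty$,

$$\text{stage }j\text{ is quiet and }u_j<\tfrac12\text{ on }[t_j+T_1,\ t_{j+R-1}). \tag{8}$$

For $j\ge0$, the stage is quiet at $t_j+T_1$ by Lemma 3. For $j<0$, it is quiet at all negative times. By Lemma 2(a), it suffices to show that $o_{j-1}\le2\Theta$ on the interval in (8).

We use induction on $j$. For $j=1-R$, the predecessor is stage $0$, and $o_0\le2u_0<2\Theta$ before $t_0$. For larger $j$, the predecessor is quiet on $[t_{j-1}+T_1,t_{j+R-2})$, and $t_{j-1}\le t_j$. On $[t_{j+R-2},t_{j+R-1})$, the definition of $t_{j+R-1}$ gives $o_{j-1}\le2u_{j-1}<2\Theta$. This proves (8).

*Step 2: The pulse keeps moving.* By the third event, $o_0(1)\ge\alpha^2G\ge8\Theta^2$. Both $u_0(1)$ and $u_1(1)$ are therefore at least $\Theta$, so $t_0\le t_1\le1$. We prove by induction that

$$1/B\le t_{i+1}-t_i\le7\qquad\text{for }0\le i\le M. \tag{9}$$

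Assume (9) for all smaller indices. Since $(R-1)/B>T_1$, we have $t_{i+1-R}+T_1<t_i$. By (8), $u_{i+1}<1/2$ just before $t_i$. One tick changes an input by at most $B/N$, so $u_{i+1}(t_i)\le1$ for large $N$. Lemma 1(b) gives $u_{i+1}\le3<\Theta$ until $t_i+1/B$. This proves the lower bound in (9).

The upper bound is already known for $i=0$. For $i\ge1$, put $\tau=\lceil t_i\rceil$ and $\sigma=\sigma_i$. Then $\tau-8\le t_{i-1}\le\sigma\le t_i\le\tau$. We check the four conditions in (7).

The last two follow from Lemma 1(a), since $e^{-1}/4\ge1/12$ and $e^{-5}\Theta/2=80/\alpha$.

For $i=1$, the first condition concerns only negative times and holds trivially. For $i\ge2$, the induction hypothesis and the choice of $R$ give

$$t_{i-R}+T_1\le\tau-16-T_1-T_2,\qquad \tau-16<t_{i-2}.$$

Apply (8) with $j=i-R$ and $j=i-1-R$. Both $u_i$ and $u_{i-1}$ are below $1/2$ on $[\tau-16-T_1-T_2,\tau-16]$. Lemma 2(b) gives $o_i,o_{i-1}\le2\zeta$ on $[\tau-16-T_1,\tau-16]$, which implies the first condition.

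The second condition follows from (8) with $j=i-R$ before time $t_{i-1}$, and from the definition of $\sigma_i$ afterwards.

Now (E1), Lemma 4(b) and Lemma 5 give

$$u_{i+1}(\tau+6)\ge\kappa\alpha^2H\ge\Theta.$$

Hence $t_{i+1}\le\tau+6\le t_i+7$, completing the induction.

*Step 3: The error stays large.* By Lemma 4(a), for each $1\le i\le M$, some state $c_k$ uses its loop and has error at least $H$ throughout $[t_i+1,t_i+16]$. By (9), these intervals cover $[2,t_M+16]$. During $[0,2]$, some selector of stage $0$ uses its loop.

Both kinds of loop have cost $G$, and hence reward zero, and both return to their own state with probability one. Thus every policy held during $[0,t_M+16]$ has value zero at some state. From time $2$ onward, we also have

$$\|v^*-v\|\ge\frac HG=\frac{1-\gamma^\nu}{1-\gamma}\ge\frac1{2(1-\gamma)}.$$

The times $t_1,\dots,t_M$ are distinct ticks, so at least $M$ iterations occur by time $t_M$. At most $3S$ occur by time $2$. The theorem follows for a sufficiently small constant $c$. ∎

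**Remark.** In this MDP, $v_0=v^*$ and only the initial policy is wrong. Subtracting one from every reward gives the same example for minimizing nonnegative costs from the initialization $v_0=0$.

DAVI allows any distribution over action sets of a fixed size $m$. It replaces the stored action when a sampled action is strictly better, and then evaluates the state. Theorem 2 shows that its known rate cannot be extended to all initializations.

**Corollary 1 (DAVI from an optimistic start).** For every $\gamma\in(1/2,1)$ there are constants $m$ and $c>0$ such that the following holds for all large $S$. There are an MDP with $S$ states and $2m$ actions, an initial policy, and a sampling distribution that includes each state-action pair with probability $1/(2S)$. With probability at least $1-e^{-cS}$, DAVI started from $v_0\equiv1/(1-\gamma)$ has $\|v^*-v_{\pi_n}\|\ge1$ for all $n\le e^{cS}$.

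*Proof.* Use the ring MDP for $p=1/2$. Duplicate default actions until each state has $m=K+2$ actions. Add $m$ dummy actions of cost $B$ that lead to the absorbing state. Take the rewards to be $1-g/B$, so that the error is now $x=B(v^*-v)$.

Sample a state uniformly, and offer either all its original actions or all its dummy actions, each with probability $1/2$. Every original look-ahead is at most $G+\gamma B=B$, so a dummy action is never strictly better. DAVI therefore coincides with the eager variant of Algorithm 1. A state on a loop of cost $G$ now has loss $G/(B(1-\gamma))=1$. ∎

Table 1 compares the guarantees for asynchronous policy iteration.

**Table 1: Updates needed, with discount, accuracy, confidence and $p$ fixed**

| Order | Initialization | Discount | Updates | Reference |
|---|---|---|---|---|
| Adversarial | arbitrary | large enough | may be infinite | Williams and Baird (1993) |
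| Random | arbitrary | any | finite almost surely | Williams and Baird (1993) |
| Random | $v_0\le T_{\pi_0}v_0$ | any | $O(S\log S)$ | Theorem 1(a), after Tian et al. (2022) |
| Random | arbitrary | $\gamma<1/2$ | $O(S\log S)$ | Theorem 1(b) |
| Random | $v_0\equiv1/(1-\gamma)$ | $\gamma>1/2$ | $e^{\Omega(S)}$ in the worst case | Theorem 2 |

## 6 Conclusion

Random order guarantees that asynchronous policy iteration converges, but not that it converges efficiently. For every fixed mixture of evaluation and improvement, the worst-case time changes from nearly linear to exponential as the discount crosses $1/2$. Above that threshold, the choice between pessimistic and optimistic initial values can make an exponential difference on the same MDP.

The constants in our construction are very large, so the result does not predict behaviour on problems of ordinary size. We have not treated $\gamma=1/2$ exactly. Corollary 1 uses correlated action samples, and it remains open whether DAVI with uniformly random action subsets is fast from every initialization.

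## Appendix A: Auxiliary proofs for the lower bound

After a finite stopping time, the clocks are again independent Poisson processes, independent of the past. We use this in Lemmas 1 and 3.

**Proof of Lemma 1 (Persistence).** Condition on the history up to $t$. The input $u_i(t)$ is a sum of $2N$ contributions in $[0,B/N]$, one from each selector of stages $i$ and $i-1$.

(a) Keep only the contributions of selectors that do not tick in $(t,t+D]$. Their sum is a lower bound on $u_i$ throughout $[t,t+D]$. Its terms are independent, and its mean is $e^{-D}u_i(t)\ge e^{-D}/2$. By Hoeffding's inequality, it is at least half its mean with overwhelming probability.

(b) With overwhelming probability, at most $2N/B$ selectors in each of the two stages tick in $(t,t+1/B]$. Each of $o_i$ and $o_{i-1}$ then rises by at most $2$, and so does $u_i$. ∎

**Proof of Lemma 2 (Recovery).** When $u_i<1/2$, a selector's default look-ahead is below $\zeta/2$, while each of its other actions costs at least $\zeta$. Every improvement of a selector then chooses the default.

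(a) While the stage is quiet and $o_{i-1}\le2\Theta$, we have $u_i\le1/8+1/4<1/2$. A tick therefore leaves every calm selector calm. The claim follows by induction over the ticks.

(b) On $[\tau,t']$, the selector of every swept unit uses its default and has error at most $\zeta/2$. The other units contribute at most $(\zeta/B)B=\zeta$ to $o_i$.

(c) Follow the order of the sweep. When a state's turn comes, its default look-ahead depends only on $u_i$ and on earlier states. By induction, it is at most $2\zeta$ for the rest of the interval. The default is also strictly best, because $2\zeta<1/24\le h_{l-1}/2$ for a ladder state, $\beta u_i<\beta/2$ for a switch, and $\zeta u_i<\zeta$ for the selector. After its improvement and evaluation, the state therefore keeps its default and an error of at most $2\zeta$. ∎

**Proof of Lemma 3 (Exhaustion).** Put $\mu=e^{-T_1}/2\le1/24$. With overwhelming probability, $u_i\ge\mu$ on $[t,t+T_1]$ by Lemma 1(a). By the choice of $T_1$ and Hoeffding's inequality, with overwhelming probability at most $N/(8B)$ units are not swept in this interval.

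Consider a swept unit. Every ladder loop costs at least $1/24\ge\mu$, and $\gamma>1/2$. By induction on $l$, once $c_l$ has had its turn in the sweep, $c_l\ge2^{-l}\mu$ for the rest of the interval, whichever action it uses. In the same way, every relay $f$ becomes and stays at least $2^{-k-1}\mu$. Every bait then becomes and stays at least $2^{-k-2}\mu$.

From the selector's turn onward, each decoy action has look-ahead at least $2^{-k-4}\mu$, which exceeds $\zeta B$ by (6). The loop has look-ahead at least $G>\zeta B$, and the default has look-ahead at most $\zeta B$. The selector therefore becomes calm and is still calm at time $t+T_1$. ∎

**Proof of Lemma 4 (Selection).** By (R1) and Lemma 2(c), at time $\tau-16$ every state of the unit uses its default and has error at most $2\zeta$. Let $I$ be the first slot whose left endpoint is at least $\sigma$. Then $I\subset[\sigma,\sigma+1]$ and $I\subset(\tau-16,\tau+1]$. By (R2), we can fix an $I$-lucky decoy.

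*The lucky ladder reaches $H$.* Throughout $I$ we have $c_0=u_i\ge h_0$. Suppose $c_{l-1}\ge h_{l-1}$ when $c_l$ is improved. The state $c_l$ has not ticked since $\tau-16$, so by (6) its loop has look-ahead at most

$$h_{l-1}/2+2\gamma\zeta<\gamma h_{l-1}.$$

The loop is therefore chosen. After the next $\nu$ evaluations,

$$c_l\ge\frac{h_{l-1}}2\cdot\frac{1-\gamma^\nu}{1-\gamma}=h_l.$$

By induction, at the end of $I$ the state $c_k$ uses its loop and has error at least $H$. It does not tick again through time $\tau+16$. This proves (a).

*The lucky decoy looks cheap.* Before $\sigma$, its switches keep their defaults because $\beta u_i<\beta/2$. After $I$, their traps have look-ahead at least $3\beta/2$, which is worse than the safe action. A switch can therefore choose its trap only in $I$ or in the preceding slot. By (R3), at most $4\eta J$ switches do so. The others have error at most $\beta B$. Hence

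$$\bar w\le4\eta B+\beta B\le1$$

through time $\tau+4$. The bait has not ticked, so $b\le2\zeta$. The selector's look-ahead for this decoy is therefore less than $3\zeta$ throughout $(\tau+3,\tau+4]$.

*Every decoy either looks expensive or has large $\bar f$.* Consider any decoy. The error of its state $c_k$ is constant between ticks. So there is a union $U$ of the pieces in (R4), with $|U|\ge1/2$, on which either $c_k\le H/4$ throughout or $c_k>H/4$ throughout.

In the first case, take a sensor with pattern (i). When its switch is improved, $y\le2\zeta<\beta$. The trap then has look-ahead less than $\beta/2+\beta/4+\beta/4=\beta$. Both other actions have look-ahead at least $\beta$, since $u_i\ge80/\alpha\ge1$. The switch therefore chooses the trap. The evaluation of $y$ gives $y\ge40/\alpha$, and the evaluation of the switch then gives $w\ge10/\alpha$. At least $\alpha J$ sensors behave in this way, so $\bar w\ge10$ throughout $(\tau+3,\tau+4]$. The selector's look-ahead for this decoy is at least $11\zeta$ there.

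In the second case, each sensor with pattern (ii) has $f\ge H/8$ at time $\tau+4$. Hence $\bar f\ge\alpha H/8$ at that time.

*The selector's choice.* By (R5), the selector has a last improvement in $(\tau+3,\tau+4]$. At that moment the lucky decoy has look-ahead below $3\zeta$. The default has look-ahead at least $80\zeta$, the loop at least $G$, and every decoy in the first case at least $11\zeta$. The selector must choose a decoy in the second case. This proves (b). ∎

**Proof of Lemma 5 (Transmission).** Condition on the history up to time $\tau+4$. Consider a unit whose selector uses a decoy with $\bar f\ge\alpha H/8$. Let $F$ be the contribution to $\bar f(\tau+4)$ from relays that do not tick in $(\tau+4,\tau+6]$. Its mean is at least $e^{-2}\alpha H/8$.

Let $E$ be the event that, during $(\tau+4,\tau+6]$, the only tick of that decoy's bait is an evaluation in $(\tau+4,\tau+5]$, and the only tick of the selector is an evaluation in $(\tau+5,\tau+6]$. This event has probability $(1-p)^2e^{-4}$ and is independent of $F$. On $E$, the bait receives an error of at least $F/2$, and the selector then receives an error of at least $F/8$.

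The variables $\mathbb 1_EF/8$ lie in $[0,B]$ and are conditionally independent across units. Their sum, divided by $N$, is a lower bound on $o_i(\tau+6)$. Its mean is at least

$$\frac p8\cdot(1-p)^2e^{-6}\cdot\frac{\alpha H}{64}\ \ge\ 2\alpha^2H.$$

By Hoeffding's inequality, $o_i(\tau+6)\ge\alpha^2H$ with overwhelming probability. ∎
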